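# Transport-Regularized Information: Application to Sharp Constants in Private Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain a Neyman–Pearson lemma and a Hájek–Le Cam efficiency bound, with exact constants, under $\mu$-Gaussian differential privacy in the high-privacy limit. The governing quantity is an infimal convolution of the $\chi^2$-divergence with a squared optimal-transport (OT) cost. It determines the sample complexity of testing between any two dominated convex hypotheses up to a factor $1+O(\mu)$, with no further regularity assumptions. Earlier characterizations, even for simple hypotheses, lose an unspecified constant factor. We also find the sharp minimax confidence radius of every bounded linear functional on such a class, and the exact local asymptotic minimax risk of every regular parametric model. For a high-dimensional Gaussian mean the minimax risk is $(1+o(1))(d/n+4d^2/(n\mu)^2)$.

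## 1 Introduction

Classical statistics identifies optimal procedures exactly. The Neyman–Pearson lemma gives the most powerful test, and the Fisher information gives the least asymptotic risk. Under central differential privacy, the corresponding theory mostly gives orders of magnitude. Exactly optimal tests are known for binary data [3, 4], and efficient estimators are known when the cost of privacy is asymptotically negligible [24]. When sampling error and privacy are both significant, the optimal constants have, to our knowledge, remained open even for two simple hypotheses.

We solve this problem for Gaussian differential privacy (GDP) [13] as the privacy parameter $\mu$ tends to zero. Let $\Phi$ be the standard normal distribution function. A nonconstant test on $n$ records is $\mu$-GDP exactly when its rejection probability is $\Phi(u)$, where
$$|u(x)-u(x')|\le\sum_{i=1}^n c(x_i,x_i')\tag{1}$$
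and $c(y,y')=\mu 1_{y\ne y'}$. Following the idea of metric privacy [11], we allow any lower semicontinuous pseudometric $c\le\mu$.

**Transport-Regularized Information:** Let $C$ be the OT cost associated with $c$. For use in adversarial training, Birrell and Ebrahimi [6] introduced the divergences
$$D^c(Q\|P)=\inf_\eta\{D(\eta\|P)+C(\eta,Q)\}.$$
These measure the cheapest way to turn $P$ into $Q$ by first re-weighting and then transporting. A private test faces one obstacle for each stage: sampling error hides the re-weighting, and (1) hides the transport. We show that the two combine according to
$$\inf_\eta\left\{n\chi^2(\eta\|P)+n^2C(\eta,Q)^2\right\}.\tag{2}$$
Write $z_\alpha=\Phi^{-1}(1-\alpha)$. Error probabilities $\alpha$ and $\beta$ become privately attainable when the square root of (2) reaches $z_\alpha+z_\beta+O(\mu)$.

Section 2 derives this formally and lists the results, and Section 3 gives examples. Precise statements and proofs are in Section 4 and Appendix A.

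### 1.1 Comparison with Related Optimality Results

1) Canonne, Kamath, McMillan, Smith and Ullman [10] determined the sample complexity of simple testing under pure differential privacy, up to constant factors. Their test clamps the likelihood ratio, as Huber's robust test does [18]. Their lower bound already separates a Hellinger part from a total-variation part. Coupling lower bounds also appear in [1], and an infimal convolution of KL and total variation governs private Bernoulli bandits [5]. We obtain the exact constant, and we allow general costs and composite hypotheses. Our two-stage comparison is in the spirit of shifted composition [2, 7].

2) Moduli of continuity govern the estimation of linear functionals without privacy [14, 19] and under local privacy [23], up to constants at a fixed confidence level. Instance-wise rates under central privacy were studied in [12, 21]. Our saddle-point construction follows Juditsky and Nemirovski [19], but here the loss is only $1+O(\mu)$.

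3) Steinberger [25] developed efficiency theory for local privacy. In the central model, the order of the risk of Gaussian mean estimation is known from [9, 20]. Nikolov and Tang [22] showed that Gaussian noise is nearly optimal for unbiased release of an empirical mean. We borrow their use of the Hammersley–Chapman–Robbins inequality. Combining it with Hájek's projection lets us include sampling error, drop unbiasedness and keep the constant.

## 2 Transport-Regularized Information: Testing Bound and Properties

The derivation in this section is heuristic. Fix an intermediate distribution $\eta$ and put $s=nC(\eta,Q)$. Transporting a sample from $\eta$ to a sample from $Q$ changes $u$ by at most about $s$. Therefore
$$E_{Q^n}[\Phi(u)]\lessapprox E_{\eta^n}[\Phi(u+s)].$$
The right side is the power of the rejection region $\{(x,t):u(x)+t>0\}$ in the *non-private* problem
$$P^n\otimes\mathcal N(0,1)\quad\text{versus}\quad\eta^n\otimes\mathcal N(s,1).$$
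The level of this region is $E_{P^n}[\Phi(u)]$. If $d\eta/dP$ is uniformly close to one, the log-likelihood ratio is nearly normal with variance $n\chi^2(\eta\|P)+s^2$. The classical Neyman–Pearson lemma then bounds $(z_\alpha+z_\beta)^2$ by this variance, and optimizing over $\eta$ gives (2).

### 2.1 The Dual Problem

Let $\|g\|_c$ be the least $s$ such that $|g(y)-g(y')|\le s\,c(y,y')$ for all $y,y'$. Convex duality turns (2) into the square of
$$\Delta_n(P,Q):=\sup\left\{n(E_Qg-E_Pg):\ n\operatorname{Var}_Pg+\|g\|_c^2\le1\right\}.\tag{3}$$
Throughout, $N$ denotes an independent standard normal variable. A **noisy sum** is a statistic $\sum_i g(X_i)+sN-t$ with $\|g\|_c\le s$. Noisy sums are private, and (3) is their best signal-to-noise ratio. Thus (2) limits all private tests, and its dual supplies a test that meets the limit.

### 2.2 Interpreting the Optimizer

The optimal intermediate distribution is $\eta_*=(1+h)P$, where $h$ is a multiple of the centered optimizer in (3). If $dQ/dP\in L^2(P)$, then $h$ minimizes
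$$n\,\|dQ/dP-1-h\|_{L^2(P)}^2+\|h\|_c^2 .$$
So the optimal statistic is a Lipschitz least-squares fit to the likelihood ratio, and the residual is transported. Moreover $|h|\le\mu\Delta_n$. This bound justifies the normal approximation for every $P$ and $Q$, which is why no regularity assumptions are needed.

### 2.3 Summary of the Results

1. The quantities (2) and $\Delta_n^2$ agree whenever $\mu\Delta_n\le1$ (Theorem 4.3).
2. The infimum of $\Delta_n$ determines the sample complexity of testing between convex hypotheses to within $1+O(\mu)$ (Theorem 4.6).
3. The modulus of continuity with respect to $\Delta_n$ determines minimax confidence radii to the same accuracy (Theorem 4.7).
4. Adding Gaussian noise to a sample average is locally asymptotically minimax among all private estimators (Theorem 4.9).

## 3 Examples

Here $c=\mu1_{y\neq y'}$, which is ordinary $\mu$-GDP.

**Simple hypotheses.** The optimizer $h$ is $dQ/dP-1$ clamped to an interval; see the remark after Theorem 4.3. The clamped likelihood ratio with Gaussian noise therefore has optimal sample complexity up to $1+O(\mu)$. Under pure differential privacy, in contrast, sums with Laplace noise need not be asymptotically most powerful (Proposition A.2).

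**One Gaussian mean.** For $\mathcal N(\theta,1)$ data and $\mu=\kappa/\sqrt n$, the constant of Theorem 4.9 is
$$V=\inf_{\tau>0}\frac{E\min(N^2,\tau^2)+4\tau^2/\kappa^2}{(2\Phi(\tau)-1)^2}.$$
Indeed, convexity and symmetry let us take $\psi$ odd in (9) below. For a given bound on $|\psi|$, Hampel's lemma [17] shows that a clamped linear function is optimal, with the sign function as a limiting case. Thus $V\to1$ as $\kappa\to\infty$, and $\kappa^2V\to2\pi$ as $\kappa\to0$.

**Many Gaussian means.** In high dimension, the clipped sample mean with Gaussian noise is minimax including its leading constant (Theorem 4.10).

## 4 Optimal Private Inference: Rigorous Statements and Proofs

Let $\mathcal X$ be Polish, let $0<\mu\le1$, and let $c:\mathcal X^2\to[0,\mu]$ be a lower semicontinuous pseudometric. Functions of the data are taken to be universally measurable. A mechanism $M$ is a Markov kernel on $\mathcal X^n$, and probabilities under $P^n$ include its randomness.

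**Definition 4.1.** Let $x,x'$ range over datasets that differ in at most one record $i$. The mechanism $M$ is **$c$-GDP** if, for all measurable $f$ with values in $[0,1]$,
$$\Phi^{-1}(Ef(M(x')))\le\Phi^{-1}(Ef(M(x)))+c(x_i,x_i').$$
It is **$c$-zCDP** [8] if the Rényi divergences satisfy $R_q(M(x)\|M(x'))\le q\,c(x_i,x_i')^2/2$ for all $q>1$. Here $R_q(p\|p')=(q-1)^{-1}\log\int p^q(p')^{1-q}$.

We use four known facts.

* **(F1)** Both notions are preserved by post-processing, and $c$-GDP implies $c$-zCDP. The mechanism $v(x)+\mathcal N(0,\Sigma)$ is $c$-GDP if $(v(x)-v(x'))^{\otimes2}\preceq c(x_i,x_i')^2\Sigma$ for all such $x,x'$ [13].
* **(F2)** Optimal couplings exist, and $C(\eta,Q)=\sup\{E_Qf-E_\eta f:\|f\|_c\le1\}$. This is [26, Theorems 4.1 and 5.10] after passing to $c$-transforms, which are universally measurable [6].
* **(F3)** Let $S$ be a sum of independent centered variables bounded by $b$, plus an independent centered Gaussian, and let $v=\operatorname{Var}S$. The distance from $S$ to $\mathcal N(0,v)$ is at most $b$ in the Wasserstein metric $W_1$ [16]. It is at most $b/\sqrt v$ in the Kolmogorov metric, by the Berry–Esseen theorem.
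* **(F4)** Let $\Psi$ be a real function on a product of convex sets, the first of which is compact. If $\Psi$ is concave and upper semicontinuous in its first variable and convex in its second, then $\max\inf\Psi=\inf\max\Psi$ [15].

### 4.1 Duality

**Lemma 4.2.** Let $\nu$ be a finite measure. The set of $(g,s,b)\in L^2(\nu)\times\mathbb R^2$ such that $g$ has a version with $\|g\|_c\le s$ and $\sup|g|\le b$ is closed and convex.

*Proof.* Convexity is clear. Given a convergent sequence, pass to a subsequence along which $g_k$ converges almost everywhere. Then $\limsup_k g_k$ is the required version of the limit. ∎

Recall that closed bounded convex subsets of a Hilbert space are weakly compact. Continuous concave functions on them are weakly upper semicontinuous.

**Theorem 4.3 (Duality).** Let $\Delta=\Delta_n(P,Q)$.

1. We have $\Delta\le n\mu$. The supremum in (3) is attained at some $g_*$ with $E_Pg_*=0$ and $|g_*|\le\mu$.
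2. If $\mu\Delta\le1$, then (2) equals $\Delta^2$. It is attained at $\eta_*=(1+h)P$, where $h=\Delta g_*$ and $\sup|h|\le\operatorname{osc}h\le\mu\Delta$.

*Remark.* Suppose $c=\mu1_{y\ne y'}$, and let $p,q$ be densities of $P,Q$. The constraint $\|g\|_c\le s$ confines $g$ to an interval of length $\mu s$. Maximizing $2(q-p)g-pg^2$ pointwise on that interval shows that the maximizer of $J$ below may be taken to be a clamped version of $q/p-1$.

*Proof.* The bound $\Delta\le n\mu$ follows from $\operatorname{osc}g\le\mu\|g\|_c$. By homogeneity, $\Delta^2$ is the supremum of
$$J(g,s)=2n(E_Qg-E_Pg)-n\operatorname{Var}_Pg-s^2$$
over $\|g\|_c\le s$. We may impose $E_Pg=0$, which gives $|g|\le\mu s$. We may also impose $s\le2n\mu$, since otherwise $J<0$. Lemma 4.2 with $\nu=P+Q$ then gives a maximizer $(h,s)$.

Stationarity under scaling yields
$$n(E_Qh-E_Ph)=nE_Ph^2+s^2=\Delta^2.$$
Take $g_*=h/\Delta$, or $g_*=0$ if $\Delta=0$. This proves part 1 and the bounds on $h$.

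If $\mu\Delta\le1$, then $\eta_*$ is a probability measure. For $\|f\|_c\le1$, the right derivative of $t\mapsto J(h+tf,s+t)$ at zero is nonpositive. This says that $n(E_Qf-E_{\eta_*}f)\le s$. By (F2), $nC(\eta_*,Q)\le s$, so the objective in (2) is at most $\Delta^2$ at $\eta_*$.

Conversely, for any $\eta$ with finite $\chi^2$ and any $g$ admissible in (3),
$$n(E_Qg-E_Pg)\le\sqrt{n\chi^2(\eta\|P)}\sqrt{n\operatorname{Var}_Pg}+nC(\eta,Q)\|g\|_c .$$
By Cauchy–Schwarz, the right side is at most the square root of the objective in (2). ∎

### 4.2 A Private Neyman–Pearson Lemma

In this subsection, fix $\alpha,\beta\in(0,1/2)$ and put $\zeta=z_\alpha+z_\beta$. The constants $K,K_1,K_2$ and those in $O(\cdot)$ depend **only on $\alpha$ and $\beta$**.

**Theorem 4.4 (Converse).** If a $c$-GDP test has error probability at most $\alpha$ under $P^n$ and at most $\beta$ under $Q^n$, then $\Delta_n(P,Q)\ge\zeta-K\mu$.

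*Proof.* Write $\Delta=\Delta_n(P,Q)$. Taking $K\ge2\zeta^2$, we may assume that $\Delta<\zeta$ and $\mu\zeta\le1/2$. The rejection probability is not identically $0$ or $1$, so it equals $\Phi(u)$ for a finite $u$ satisfying (1). Take $\eta=(1+h)P$ from Theorem 4.3, and set $s=nC(\eta,Q)$ and $v=nE_Ph^2$. Then $v+s^2=\Delta^2$.

*Transport.* Let $(Y_i,X_i)$ be independent copies of an optimal coupling of $\eta$ and $Q$. Put $c_i=c(Y_i,X_i)$ and $S=\sum_ic_i$, so that $ES=s$ and $\operatorname{Var}S\le\mu s$. Since $|\Phi''|\le1/4$,
$$\Phi(u(X))\le\Phi(u(Y)+S)\le\Phi(u(Y)+s)+\Phi'(u(Y)+s)(S-s)+\tfrac18(S-s)^2 .$$
Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by a fresh copy. It has the law of $Y$ and is independent of $c_i$. The linear term therefore has expectation
$$\sum_iE\left[c_i\left(\Phi'(u(Y)+s)-\Phi'(u(Y^{(i)})+s)\right)\right]\le\frac{\mu s}{4}.$$
It follows that
$$1-\beta\le E_{\eta^n}[\Phi(u+s)]+\mu s.\tag{4}$$

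*Re-weighting.* Let $\mathbb P_0=P^n\otimes\mathcal N(0,1)$ and $\mathbb P_1=\eta^n\otimes\mathcal N(s,1)$. Let $A=\{(y,t):u(y)+t>0\}$. Then $\mathbb P_0(A)\le\alpha$, and $\mathbb P_1(A^c)\le\beta+\mu s$ by (4). The log-likelihood ratio is
$$W=\sum_i\log(1+h(y_i))+st-s^2/2 .$$
For every $\lambda>0$,
$$\lambda\alpha+\beta+\mu s\ge\lambda\mathbb P_0(A)+\mathbb P_1(A^c)\ge E_{\mathbb P_0}\min(\lambda,e^W).\tag{5}$$

Since $|h|\le\mu\Delta\le1/2$, we have $|\log(1+h)-h|\le h^2$ and $|\log(1+h)-h+h^2/2|\le|h|^3$. Under $\mathbb P_0$, the sum in $W$ thus has mean within $\mu\Delta^3$ of $-v/2$ and standard deviation within $\mu\Delta^2$ of $\sqrt v$. Its centered summands are bounded by $2\mu\Delta$. By (F3),
$$W_1\left(W,\ \Delta N-\Delta^2/2\right)\le\mu(2\Delta+\Delta^2+\Delta^3).$$

Choose $\lambda=\exp(z_\alpha\Delta-\Delta^2/2)\le\exp(z_\alpha^2/2)$. The function $w\mapsto\min(\lambda,e^w)$ is $\lambda$-Lipschitz, and
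$$E\min\left(\lambda,e^{\Delta N-\Delta^2/2}\right)=\lambda\alpha+\Phi(z_\alpha-\Delta).$$
Hence (5) gives $\Phi(z_\alpha-\Delta)-\Phi(-z_\beta)\le K_1\mu$. Both arguments lie in $[-z_\beta,z_\alpha]$, where $\Phi'$ is bounded below. Therefore $\zeta-\Delta\le K\mu$. ∎

The next theorem constructs both optimal tests and optimal estimators.

**Theorem 4.5 (Attainment).** For a suitable $K$, assume that $K\mu\le1$ and that:

1. $\mathcal P$ and $\mathcal Q$ are nonempty convex sets of distributions, dominated by one probability measure $\nu$.
2. $F_0:\mathcal P\to\mathbb R$ and $F_1:\mathcal Q\to\mathbb R$ are bounded and affine.
3. $\omega\ge0$, and $F_1(Q)-F_0(P)\le\omega$ whenever $\Delta_n(P,Q)<\zeta+K\mu$.

Then some noisy sum $T$ satisfies, for all $P\in\mathcal P$ and $Q\in\mathcal Q$,
$$P^n\big(T>F_0(P)+\omega/2\big)\le\alpha,\qquad Q^n\big(T<F_1(Q)-\omega/2\big)\le\beta .$$

*Proof.* Put $a=z_\alpha+K_2\mu$ and $b=z_\beta+K_2\mu$, where $K_2$ is chosen at the end. Take $K$ large enough that $K\mu\le1$ implies
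$$K_2\mu\le1,\qquad b\mu\le\tfrac12,\qquad(\zeta+K\mu)(1-b\mu)\ge a+b+\mu .\tag{6}$$
Let $B=\sup|F_1(Q)-F_0(P)|$ and
$$\mathcal G=\{(g,s,w):\ \|g\|_c\le s\le w\le B/\mu,\ \ |g|\le\mu w\}.$$
By Lemma 4.2, $\mathcal G$ is convex and weakly compact in $L^2(\nu)\times\mathbb R^2$. With the convention $0/0=0$, define
$$U(P)=nE_Pg-F_0(P)+\frac a2\left(w+\frac{nE_Pg^2+s^2}{w}\right),$$
$$L(Q)=nE_Qg-F_1(Q)-\frac b2\left(w+\frac{nE_Qg^2+s^2}{w}\right),$$
and let $\Psi=L(Q)-U(P)+\omega$. This function is affine in $(P,Q)$ and concave on $\mathcal G$. It is also norm-continuous on $\mathcal G$, by bounded convergence and because both fractions are at most $(n\mu^2+1)w$.

We claim that $\max_{\mathcal G}\Psi\ge0$ for each pair $(P,Q)$. If $F_1(Q)-F_0(P)\le\omega$, use $(0,0,0)$. Otherwise $\Delta:=\Delta_n(P,Q)\ge\zeta+K\mu$. The optimizer from Theorem 4.3 then satisfies $nE_Pg_*^2+\|g_*\|_c^2=1$ and $|g_*|\le\mu$. It follows that $g_*^2/(2\mu)$ is admissible in (3), so
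$$nE_Qg_*^2+\|g_*\|_c^2\le1+2\mu\Delta .$$
At the point $(B/\mu)(g_*,\|g_*\|_c,1)$, inequality (6) gives
$$\Psi\ge\frac B\mu\big(\Delta(1-b\mu)-a-b\big)-B\ge0 .$$
This proves the claim.

By (F4), a single $(g,s,w)\in\mathcal G$ has $\Psi\ge0$ for all pairs. Choose $t$ with $\sup U-\omega/2\le t\le\inf L+\omega/2$, and set $T=\sum_ig(X_i)+sN-t$. If $w=0$, then $T=-t$ and both error probabilities vanish.

Otherwise fix $P$ and let $R=(T-E_{P^n}T)/w$, with variance $v$. The inequality $U(P)\le t+\omega/2$ gives
$$P^n\big(T>F_0(P)+\omega/2\big)\le P^n\big(R>a(1+v)/2\big).$$
Put $v_0=\alpha z_\alpha^2/4$. If $v\le v_0$, Chebyshev's inequality bounds the right side by $\alpha$. If $v>v_0$, note that $(1+v)/2\ge\sqrt v$ and that the non-Gaussian summands of $R$ are bounded by $\mu$. Then (F3) gives the bound $\Phi(-a)+\mu/\sqrt{v_0}$. This is at most $\alpha$ once $K_2\Phi'(z_\alpha+1)\ge v_0^{-1/2}$. The argument for $Q$ is symmetric. ∎

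**Theorem 4.6 (Private Neyman–Pearson Lemma).** Let $\mathcal P,\mathcal Q$ be as in Theorem 4.5, let $K\mu\le1$, and put $\Delta_n=\inf_{\mathcal P\times\mathcal Q}\Delta_n(P,Q)$. Call a test *valid* if its errors are at most $\alpha$ on $\mathcal P$ and at most $\beta$ on $\mathcal Q$.

1. If $\Delta_n<\zeta-K\mu$, no $c$-GDP test is valid.
2. If $\Delta_n\ge\zeta+K\mu$, thresholding a noisy sum gives a valid test.
3. If $\Delta_1>0$, there is a unique real $n_0>0$ with $\Delta_{n_0}=\zeta$. The least sample size admitting a valid $c$-GDP test is $(1+O(\mu))\,n_0$.

*Remark.* For simple hypotheses the minimax step is unnecessary, and the test in part 2 uses $g_*$ itself.

*Proof.* Part 1 is Theorem 4.4. For part 2, apply Theorem 4.5 with $F_0=0$, $F_1=1$ and $\omega=0$, and reject when $T>1/2$.

Formula (3) makes sense for real $n>0$, and it gives $\sqrt t\,\Delta_n\le\Delta_{tn}\le t\Delta_n$ for $t\ge1$. Hence $n_0$ exists and is unique. By parts 1 and 2, the least sample size lies between $(1-K\mu/\zeta)_+^2n_0$ and $(1+K\mu/\zeta)^2n_0+1$. Finally, $1\le\mu n_0/\zeta$ because $\Delta_n\le n\mu$. ∎

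### 4.3 Linear Functionals

**Theorem 4.7.** Assume:

1. $\mathcal P$ is nonempty, convex and dominated, and $F:\mathcal P\to\mathbb R$ is bounded and affine.
2. $\alpha\in(0,1/2)$ and $K\mu\le1$, where $K$ is the constant above for $\beta=\alpha$.

Let $r_n$ be the infimum of the $r$ for which some $c$-GDP estimator $T$ satisfies
$$P^n(T>F(P)+r)\le\alpha\quad\text{and}\quad P^n(T<F(P)-r)\le\alpha\qquad\text{for all }P\in\mathcal P .$$
Define $\omega_n(t)=\sup\{F(Q)-F(P):P,Q\in\mathcal P,\ \Delta_n(P,Q)\le t\}$. Then
$$r_n=\tfrac12\,\omega_n(2z_\alpha)\,(1+O(\mu)),$$
where the implied constant depends only on $\alpha$. A noisy sum achieves this accuracy.

*Proof.* Here $\zeta=2z_\alpha$. For $\lambda\in(0,1]$ we have $\Delta_n(P,P+\lambda(Q-P))=\lambda\Delta_n(P,Q)$, so $\omega_n(\lambda t)\ge\lambda\omega_n(t)$. Theorem 4.5 with $\mathcal Q=\mathcal P$ and $F_0=F_1=F$ gives
$$2r_n\le\omega_n(\zeta+K\mu)\le(1+K\mu/\zeta)\,\omega_n(\zeta).$$

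Conversely, suppose $T$ achieves radius $r$ and $F(Q)-F(P)>2r$. The test $\{T>F(P)+r\}$ has both errors at most $\alpha$, so $\Delta_n(P,Q)\ge\zeta-K\mu$ by Theorem 4.4. Hence $2r\ge\omega_n(t)\ge(t/\zeta)\,\omega_n(\zeta)$ whenever $0<t<\zeta-K\mu$. ∎

### 4.4 Efficient Private Estimation

For vector-valued estimators we work on the dual side. The next theorem says that Hájek's projection almost preserves privacy, uniformly in the dimension.

**Theorem 4.8 (Projection).** Let $T$ be an $\mathbb R^d$-valued $c$-zCDP mechanism with $E_{P^n}|T|^2<\infty$. Let $X\sim P^n$, and let $X^{i\to y}$ be $X$ with record $i$ replaced by $y$. Define
$$m(x)=E[T(x)],\quad\Sigma=E\operatorname{Cov}(T\mid X),\quad\psi(y)=\sum_{i=1}^nE\big[m(X^{i\to y})-m(X)\big].$$
Then $E_P\psi=0$, and $E[T\sum_i\ell(X_i)]=E_P[\psi\ell]$ for every centered $\ell\in L^2(P)$. Moreover, for an absolute constant $K_0$,
$$\operatorname{Cov}T\succeq\frac1n\operatorname{Cov}_P\psi+\Sigma,\tag{7}$$
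$$(\psi(y)-\psi(y'))^{\otimes2}\preceq(1+K_0\mu)\,n^2c(y,y')^2\,\Sigma\qquad\text{for all }y,y'.\tag{8}$$

*Proof.* Fix $w\in\mathbb R^d$ and a dataset $x$ at which $T$ is square integrable. Let $p_0,p_1,p_2$ be the output densities at $x$, $x^{i\to y}$ and $x^{i\to y'}$. Cauchy–Schwarz and Lemma A.1 give
$$\begin{aligned}|w\cdot(m(x^{i\to y})-m(x^{i\to y'}))|^2&\le\operatorname{Var}_{p_0}(w\cdot T)\int\frac{(p_1-p_2)^2}{p_0}\\&\le(1+K_0\mu)\,c(y,y')^2\operatorname{Var}_{p_0}(w\cdot T).\end{aligned}$$
The means exist because $p_1/p_0$ and $p_2/p_0$ are bounded in $L^2(p_0)$, which also shows that $\psi$ is defined everywhere. Take square roots, average over $x\sim P^n$, apply Jensen's inequality and sum over $i$. This gives (8).

Let $m_i$ be the $i$-th summand of $\psi$. Then $\sum_i m_i(X_i)$ is the orthogonal projection of $m(X)-Em(X)$ onto the additive functions. Therefore
$$\operatorname{Cov}m(X)\succeq\sum_i\operatorname{Cov}_Pm_i\succeq\frac1n\operatorname{Cov}_P\psi .$$
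The law of total covariance gives (7). The remaining identities follow by conditioning on each $X_i$. ∎

**Theorem 4.9 (Local Asymptotic Minimaxity).** Assume:

1. The model $\{P_\theta\}$, $\theta\in\mathbb R^d$, is differentiable in quadratic mean at an interior point $\theta_0$, with score $\ell$. Write $P=P_{\theta_0}$.
2. The privacy metrics are $c_n=c_0/\sqrt n$, where $c_0$ is a bounded lower semicontinuous pseudometric.

Let $r_n(R)=\inf_T\sup_{|\theta-\theta_0|\le R/\sqrt n}nE_\theta|T-\theta|^2$. The infimum may be taken over $c_n$-GDP or over $c_n$-zCDP estimators. Then
$$\lim_{R\to\infty}\liminf_n r_n(R)=\lim_{R\to\infty}\limsup_n r_n(R)=V,$$
where $\inf\emptyset=\infty$ and
$$V=\inf_{\psi,\ \Sigma\succeq0}\left\{E_P|\psi|^2+\operatorname{tr}\Sigma:\ \begin{array}{l}E_P\psi=0,\quad E_P[\psi\ell^\top]=I,\\(\psi(y)-\psi(y'))^{\otimes2}\preceq c_0(y,y')^2\Sigma\ \ \forall y,y'\end{array}\right\}.\tag{9}$$

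*Remark.* As the definition of $r_n(R)$ permits, the estimators used for the upper bound depend on $\theta_0$.

*Proof.* For feasible $(\psi,\Sigma)$, the estimator $\theta_0+n^{-1}\sum_i\psi(X_i)+\mathcal N(0,\Sigma/n)$ is $c_n$-GDP by (F1). Since $\psi$ is bounded, differentiability in quadratic mean gives $E_\theta\psi=\theta-\theta_0+o(|\theta-\theta_0|)$ and $\operatorname{Cov}_\theta\psi\to\operatorname{Cov}_P\psi$. Hence $\limsup_nr_n(R)\le V$.

For the lower bound, take a finite $r>\lim_R\liminf_nr_n(R)$. If none exists, there is nothing to prove. Fix $R$ and pass to a subsequence of $c_n$-zCDP estimators $T$ with normalized risk at most $r$. Let $U$ be the projection of $\sqrt n(T-\theta_0)$ onto the ball of radius $R$.

Let $\ell_n$ be the centered version of $\ell1_{|\ell|\le n^{1/4}}$, and put $\widetilde P_t=(1+t\cdot\ell_n/\sqrt n)P$ for $|t|\le R$. The Hellinger distance from $\widetilde P_t$ to $P_{\theta_0+t/\sqrt n}$ is $o(n^{-1/2})$, uniformly in $t$. Their $n$-fold products are therefore $o(1)$ apart in total variation. Since $U$ is bounded, $E_t|U-t|^2\le r+o(1)$, where $E_t$ refers to $\widetilde P_t^{\,n}$.

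Apply Theorem 4.8 to $U$ under $\widetilde P_t$, and denote the resulting pair by $(\sqrt n\,\psi_t,\Sigma_t)$. Because $d\widetilde P_t/dP\to1$ uniformly, we obtain, uniformly in $t$,
$$\operatorname{tr}\operatorname{Cov}_P\psi_t+\operatorname{tr}\Sigma_t\le r+o(1),\qquad(\psi_t(y)-\psi_t(y'))^{\otimes2}\preceq(1+o(1))\,c_0(y,y')^2\Sigma_t .\tag{10}$$
The same theorem, applied to the score of $\widetilde P_t$, gives $\nabla_tE_tU=E_P[\psi_t\ell_n^\top]$.

Let $\pi$ be a smooth probability density supported in $\{|t|<R\}$ with $\int|\nabla\pi|\le k_d/R$, where $k_d$ depends only on $d$. Let $\bar\psi$ and $\bar\Sigma$ be the $\pi$-averages of $\psi_t-E_P\psi_t$ and $\Sigma_t$. By convexity they also satisfy (10). Since $\ell_n\to\ell$ in $L^2(P)$, integration by parts gives
$$A:=E_P[\bar\psi\ell^\top]=I-\int(E_tU-t)\nabla\pi(t)^\top dt+o(1).$$
Thus $\|A-I\|\le k_d\sqrt r/R+o(1)$. If $R>k_d\sqrt r$, the pair $\big(A^{-1}\bar\psi,\ (1+o(1))A^{-1}\bar\Sigma A^{-\top}\big)$ is feasible in (9) for large $n$. Therefore $V\le r(1-k_d\sqrt r/R)^{-2}$. Letting $R\to\infty$ gives $V\le r$. ∎

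**Theorem 4.10 (Gaussian Means).** Let $c=\mu1_{y\ne y'}$, let $X_i\sim\mathcal N(\theta,I_d)$ with $|\theta|\le1$, and put
$$r_0=\frac dn+\frac{4d^2}{n^2\mu^2}.$$
Under either privacy notion, the minimax mean squared error is at least $r_0/(\sqrt{1+K_0\mu}+\sqrt{r_0})^2$. If $\mu\to0$, $r_0\to0$ and $\log n=o(d)$, it equals $(1+o(1))r_0$.

*Proof.* Let $T$ have maximal risk $r$. We may assume $r<1$ and, after projecting, $|T|\le1$. Apply Theorem 4.8 at $\theta$. With $G\sim\mathcal N(0,I_d)$,
$$b(\theta):=\operatorname{div}_\theta E_\theta T=E[\psi(\theta+G)\cdot G].$$
Cauchy–Schwarz gives $b^2\le d\,E|\psi|^2$. Transporting $\theta+G$ to $\theta-G$ and using (8),
$$4b^2=\big(E[(\psi(\theta+G)-\psi(\theta-G))\cdot G]\big)^2\le(1+K_0\mu)\,n^2\mu^2\operatorname{tr}\Sigma .$$
So (7) yields $r\ge(b/d)^2r_0/(1+K_0\mu)$.

The bias of $T$ has norm at most $\sqrt r$, and the surface-to-volume ratio of the unit ball is $d$. By the divergence theorem, some $\theta$ has $b(\theta)\ge d(1-\sqrt r)$. Rearranging proves the lower bound.

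For the upper bound, project each record onto the ball of radius $\tau=\sqrt d+1+\sqrt{2\log n}$, average, and add $\mathcal N(0,4\tau^2(n\mu)^{-2}I_d)$. This is $\mu$-GDP by (F1). Projection is a contraction, so the sampling variance is at most $d/n$. Gaussian concentration bounds the bias by $E(|X_1|-\tau)_+\le2/n$. The risk is therefore at most $d/n+4/n^2+4d\tau^2/(n\mu)^2=(1+o(1))r_0$. ∎

## 5 Conclusions

Re-weighting followed by transport gives the exact first-order cost of Gaussian differential privacy in testing, and the dual problem gives optimal tests and estimators. The results are sharp as $\mu\to0$, which is the regime where privacy affects the constant in a fixed regular model. They do not give exact constants at fixed $\mu$. They also leave the optimal power under pure differential privacy undetermined, and Proposition A.2 shows that sums with Laplace noise do not attain it.

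## Appendix A: Additional Proofs

### A.1 Three Neighboring Datasets

**Lemma A.1.** Let $p_0,p_1,p_2$ be the output densities of a $c$-zCDP mechanism on three datasets that differ only in one common record. Let $\gamma$ be the $c$-distance between the records used for $p_1$ and $p_2$. Then
$$\int\frac{(p_1-p_2)^2}{p_0}\le(1+K_0\mu)\gamma^2,$$
where $K_0$ is an absolute constant.

*Proof.* The three laws are mutually absolutely continuous, and we may assume $\gamma>0$. Put $L=p_1/p_2$ and $H=p_2/p_0$. With expectations under $p_2$, the integral equals
$$E[(L-1)^2H]\le E(L-1)^2+\sqrt{E(L-1)^4\,E(H-1)^2}.$$
The Rényi bounds of orders $2$ and $3$, together with $EH\ge1$, give
$$E(L-1)^2\le e^{\gamma^2}-1,\qquad E(H-1)^2\le e^{3\mu^2}-1 .$$
Let $t=4+1/\gamma$. The Rényi bounds in the two directions give $EL^{\pm t}\le e^{t(t+1)\gamma^2/2}\le e^{15}$. Also
$$(L-1)^4\le|\log L|^4e^{4|\log L|}\le24\gamma^4(L^t+L^{-t}).$$
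Hence $E(L-1)^4\le48e^{15}\gamma^4$. The claim follows because $\gamma\le\mu\le1$. ∎

### A.2 Pure Differential Privacy

Let $\Lambda,\Lambda'$ be independent standard Laplace variables.

**Proposition A.2.** There are $\varepsilon_n\to0$ and pairs $(P_n,Q_n)$ on three points with the following property. Fix $\alpha\in(0,1)$. Some $\varepsilon_n$-differentially private tests have level tending to $\alpha$ and power tending to a number $\pi_*$. Every sequence of level-$\alpha$ tests of the form $\{\sum_ig_n(X_i)+\Lambda>t_n\}$, with $\operatorname{osc}g_n\le\varepsilon_n$, has power with limit superior strictly below $\pi_*$.

*Proof.* Take $\varepsilon_n=n^{-1/4}$, and let $P_n$ be uniform on $\{-1,1\}$. Let $Q_n$ give mass $1/(n\varepsilon_n)$ to $0$ and the rest to $\{-1,1\}$, with conditional mean $n^{-1/2}$. Put
$$A_n=n^{-1/2}\sum_iX_i,\qquad B_n=\varepsilon_n\,\#\{i:X_i=0\}.$$
Then $(A_n,B_n)$ converges in law to $(N,0)$ under $P_n^n$ and to $(N+1,1)$ under $Q_n^n$.

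By composition of Laplace mechanisms, the pair
$$\left(A_n+2n^{-1/8}\Lambda',\ \ B_n+\Lambda/(1-n^{-1/8})\right)$$
is $\varepsilon_n$-private. Its limit laws are those of $(N,\Lambda)$ and $(N+1,\Lambda+1)$. The most powerful level-$\alpha$ region between these laws is $\{(x,y):x+|y|-|y-1|>k\}$, and it is unique up to null sets. Let $\pi_*$ be its power. Applying this region to the private pair gives the first assertion.

A test of the stated form rejects when $u_nA_n+v_nB_n+\Lambda>t_n'$, where $|v_n|\le1$. Replacing $v_n$ by $1$ preserves the level and does not reduce the power. The test then becomes a half-plane in $(A_n,B_n+\Lambda)$. Along subsequences these half-planes converge to a possibly degenerate half-plane, which has level at most $\alpha$ in the limit problem. It differs from the most powerful region on a set of positive measure, so its power is strictly less than $\pi_*$. ∎

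## References

[1] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.

[2] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv, 2023.

[3] J. Awan, A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS, 2018.

[4] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Ann. Statist., 2023.

[5] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv, 2025.

[6] J. Birrell, R. Ebrahimi. Optimal transport regularized divergences: application to adversarial robustness. arXiv:2309.03791.

[7] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

[8] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

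[9] T. Cai, Y. Wang, L. Zhang. The cost of privacy. Ann. Statist., 2021.

[10] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.

[11] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[12] K. Chaudhuri, D. Hsu. Convergence rates for differentially private statistical estimation. ICML, 2012.

[13] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[14] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.

[15] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci., 1953.

[16] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab., 2010.

[17] F. Hampel. The influence curve and its role in robust estimation. J. Amer. Statist. Assoc., 1974.

[18] P. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.

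[19] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist., 2009.

[20] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

[21] A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv, 2022.

[22] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[23] A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. Ann. Statist., 2020.

[24] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.

[25] L. Steinberger. Efficiency in local differential privacy. Ann. Statist., 2024.

[26] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
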